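# The Heavy-Traffic Insensitive Bounds for Weighted Proportional Fairness Can Fail under Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Maguluri, Srikant and Ying showed that the mean weighted number of flows under weighted proportional fairness lies, to leading order, between $L_s\min_r\kappa_r/\epsilon$ and $L_s\max_r\kappa_r/\epsilon$. Here the $\kappa_r$ are the weights, and $L_s$ links have load $1-\epsilon$. Their theorem covers a dense class of phase-type file size distributions. We show that neither bound extends to all distributions with finite mean. For every $L_s\ge2$ and $\eta>0$, we construct a network with widely spread weights and fixed file size distributions in which the mean is at most $(1+\eta)\min_r\kappa_r/\epsilon$ along a sequence $\epsilon\to0$. This is optimal up to a factor of four: if a link of smallest capacity is critically loaded and $\epsilon<1/2$, the stationary mean is at least $\min_r\kappa_r/(4\epsilon)$ for all finite-mean file sizes. On two links, either bound can fail along a sequence with weights arbitrarily close to equal. The file sizes in our examples have infinite variance and finite moments of every order below two.

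## 1. Introduction.

In the connection-level model of Massoulié and Roberts [11], files arrive on fixed routes of a network and compete for the capacities of its links. A weighted proportionally fair policy divides the capacities according to a weight $\kappa_r$ for each route $r$. A natural measure of congestion is the weighted flow count $W=\sum_r\kappa_rN_r$, where $N_r$ is the number of transfers in progress on route $r$.

Suppose that the routing matrix has full row rank and that $L_s$ links are critically loaded, with load $1-\epsilon$. Wang, Maguluri, Srikant and Ying [15, Theorem 4] proved that in steady state
$$
\frac{L_s\min_r\kappa_r}{\epsilon}+o\Big(\frac1\epsilon\Big)\le \mathbb E[W]\le\frac{L_s\max_r\kappa_r}{\epsilon}+o\Big(\frac1\epsilon\Big).\tag{1}
$$
The file sizes may follow any fixed distributions in a class $\mathcal D$ of phase-type distributions. This class is dense, and the leading terms in (1) do not involve the shapes of the distributions. It is therefore natural to expect (1) whenever the file sizes have finite means. We show that this is false, and we determine up to a constant factor what remains of the lower bound.

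### 1.1. Existing work.

Proportional fairness is exactly insensitive to the file size distributions only in special networks [3]. For equal weights and exponential sizes, Kang et al. [9] found a product-form diffusion approximation, and Shah et al. [12] justified it in steady state. Vlasiou et al. [14] extended the approximation to a dense phase-type class. They singled out infinite variance as a practically relevant case that their methods do not reach.

For unequal weights, the closest work is [15]. On a single link the policy is discriminatory processor sharing, and (1) agrees with the bounds surveyed in [1]. We know of no earlier counterexample to (1) outside $\mathcal D$. Heavy tails can make mean queue lengths infinite under Max-Weight scheduling [10], but in our examples $\mathbb E[W]$ is finite at every subcritical load.

### 1.2. Our results.

Consider networks with $L\ge2$ links, all critically loaded. Let $c_L$ be the largest constant such that
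$$\liminf_{\epsilon\to0}\epsilon\,\mathbb E[W]\ge c_L\min_r\kappa_r$$
holds for all capacities, weights and finite-mean file size distributions. Within $\mathcal D$ and under the full-rank assumption, (1) gives the constant $L$. We prove that
$$\tfrac14\le c_L\le1\qquad\text{for every }L\ge2.$$
So the linear growth in the number of links disappears, even for full-rank networks. The example uses weights of very different magnitudes.

We also show that the upper bound in (1) fails, and that no large imbalance is needed to break either bound. We take two links and four routes with weights $1,1,1,\kappa$. For suitable capacities and file sizes, the upper bound fails if $\kappa<1$ and the lower bound fails if $\kappa>1$. The margin is a positive multiple of $1/\epsilon$, which we do not quantify.

All these violations occur along a sequence $\epsilon\to0$, with the network and the distributions held fixed.

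### 1.3. Our techniques.

A class of very large files with load of order $\epsilon$ is almost invisible in the file size distribution. Yet it changes the link prices at their leading order $1/\epsilon$. We describe several such classes, on separated time scales, by a finite-dimensional model that we call a *cascade*. We then show that every cascade can be planted in the tails of fixed distributions, at infinitely many scales.

The cascades we use exploit the following effect. Suppose that a flow of weight $1$ crosses a link with a slowly varying price $u$ and another link with a rapidly fluctuating price $y$. Its average rate is $1/H(u)$, where $H(u)=1/\mathbb E[1/(y+u)]$. Since $H'\ge1$, the flow reacts to $u$ as if it had the smaller weight $1/H'(u)$. One fluctuating link can in this way lower the effective weights on any number of other links.

Our estimates use the drift method of [6, 15]. Separation of time scales was used for discriminatory processor sharing in [13] and for networks in [7]. The nested form of a cascade resembles the stationary laws of physical systems with several heat baths [4, 5], with weights in place of temperatures.

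### 1.4. Organization.

Section 2 gives the model and Section 3 the theorems. Section 4 defines cascades and reduces the counterexamples to them. Section 5 proves the theorems, and Section 6 proves the reduction. Section 7 lists open questions. Two analytic lemmas are proved in the appendices.

## 2. System model.

*Basic notation.* We write $\Rightarrow$ for convergence in distribution and $\zeta$ for an exponential random variable with mean $1$. Gamma laws are specified by shape and rate. The notation $j\ni\ell$ means that the route of $j$ uses link $\ell$.

*Weighted proportionally fair policy.* Link $\ell$ has capacity $C_\ell$. Route $r$ uses a nonempty set of links and has weight $\kappa_r>0$. As in [15], different routes may use the same links. Each flow on route $r$ is served at rate $x_r$, where $(x_r)$ maximizes $\sum_r\kappa_rN_r\log x_r$ subject to $\sum_{r\ni\ell}N_rx_r\le C_\ell$.

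In each state, fix Lagrange multipliers $p_\ell\ge0$, called *prices*. Let $q_r=\sum_{\ell\in r}p_\ell$, and let $U_\ell$ be the unused capacity of link $\ell$. Then
$$
x_r=\kappa_r/q_r\ \text{ if }N_r>0,\qquad p_\ell U_\ell=0,\qquad W=\sum_\ell C_\ell p_\ell.\tag{2}
$$
A route is *local* to $\ell$ if it uses only that link. When such a route carries a flow, $U_\ell=0$.

*Heavy-traffic regime.* Arrivals are independent Poisson processes of rates $(1-\epsilon)\lambda_r^{(0)}$, with $0<\epsilon<1$. File sizes are independent, with a fixed distribution on each route. The nominal load $\rho_r^{(0)}>0$ is $\lambda^{(0)}_r$ times the mean size. We assume $\sum_{r\ni\ell}\rho_r^{(0)}\le C_\ell$, and link $\ell$ is *critically loaded* if equality holds. A network is *regular* if every link is critically loaded and has a local route. Its routing matrix then has full row rank.

*Mixtures of exponentials.* A *class* is a pair $c=(r,\mu_c)$ with $0<\mu_c\le1$. Its files use route $r$ and are exponential with rate $\mu_c$. A *mixture* $\sigma$ assigns nominal loads $\sigma_c>0$ to countably many classes, with total $\rho_r^{(0)}$ on route $r$. All other classes have $\sigma_c=0$.

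Class $c$ has load $\rho_c=(1-\epsilon)\sigma_c$ and arrival rate $\rho_c\mu_c$. Thus $\sigma$ determines rates $\lambda_r^{(0)}$ and file size distributions that do not depend on $\epsilon$. Let $n_c$ be the number of class-$c$ flows and $\Lambda_c$ their total bandwidth. A class inherits the weight and price of its route, so $\kappa_cn_c=q_c\Lambda_c$.

The vector $(n_c)$ is an irreducible countable-state Markov chain with bounded rates. When it is positive recurrent, we put
$$w(\sigma,\epsilon)=\epsilon\,\mathbb E[W].$$
Finite mixtures belong to $\mathcal D$. For them, the chain is positive recurrent and $W$ has an exponential tail [15, Lemma 7]. Hence the drift of every polynomially bounded function has stationary mean zero.

Call a mixture *admissible* if:

- for every $\epsilon\in(0,1)$, the chain is positive recurrent and $\mathbb E[W]<\infty$;
- the file size $F$ on every route satisfies $\mathbb E[F^2/\log(e+F)]<\infty$.

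## 3. Main results.

### 3.1. The lower bound.

**Theorem 1 (Loss of the Factor $L_s$).** *For every $L\ge2$ and $\eta>0$, there are a regular network and an admissible mixture $\sigma$ such that*
$$\liminf_{\epsilon\to0}w(\sigma,\epsilon)<1+\eta,\qquad\limsup_{\epsilon\to0}w(\sigma,\epsilon)\ge L.$$
*The network has $L$ links, $2L+1$ routes of at most two links each, and $\min_r\kappa_r=1$.*

In particular, $\epsilon\,\mathbb E[W]$ need not converge. The next theorem shows that the example is optimal up to a factor of four. In it, a stationary regime is a stationary version of the process of residual file sizes, with finitely many flows present.

**Theorem 2 (A Distribution-Free Lower Bound).** *Consider any network in which a link of smallest capacity is critically loaded, and any file size distributions with finite means. For $0<\epsilon<1/2$, every stationary regime satisfies*
$$\mathbb E[W]\ge\frac{\min_r\kappa_r}{4\epsilon}.$$

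### 3.2. Both bounds on two links.

**Theorem 3 (One Unequal Weight Suffices).** *Take links $0$ and $1$, routes $\{0\}$, $\{1\}$, $\{0,1\}$ of weight $1$, and a second route $\{0\}$ of weight $\kappa>0$, where $\kappa\ne1$. There are capacities and nominal loads that make this network regular, and an admissible mixture $\sigma$, such that*
$$
\begin{aligned}
\limsup_{\epsilon\to0}w(\sigma,\epsilon)&>2=L_s\max_r\kappa_r&&\text{if }\kappa<1,\\
\liminf_{\epsilon\to0}w(\sigma,\epsilon)&<2=L_s\min_r\kappa_r&&\text{if }\kappa>1.
\end{aligned}
$$

## 4. Proof outlines of Theorems 1 and 3: reduction to cascades.

Both proofs have two steps. The first computes the congestion in a suitable cascade. The second realizes that cascade by file size distributions.

### 4.1. Cascades.

A *cascade* on a regular network is a list of coordinates $X=(X_1,\dots,X_T)$, ordered from slowest to fastest. Each coordinate is attached to a route and is of one of two kinds.

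- A *price* $P_\ell\in(0,\infty)$ is attached to a route local to $\ell$, whose weight we denote by $\tau_\ell$. Each link has exactly one price.
- A *count* $m_j\in\mathbb Z_+$ is attached to any route, whose weight we denote by $\kappa_j$. It has a load $a_j>0$, and it precedes the prices of all links on its route.

Define
$$\theta_\ell=C_\ell+\sum_{j\ni\ell}a_j,\qquad Q_j=\sum_{\ell\in j}P_\ell,\qquad\Phi_j=\frac{\kappa_jm_j}{Q_j}.$$
An *equilibrium* is a law of $X$ with finite means and the following two properties.

**(E1)** If $X_t=m_j$, then for every measurable $f\ge0$,
$$\mathbb E[\Phi_jf(X_{<t},m_j-1)]=a_j\mathbb E[f(X_{<t},m_j)].$$
That is, given $X_{<t}$, the count has the stationary birth–death law with birth rate $a_j$ and death rate $\mathbb E[\Phi_j\mid X_{\le t}]$.

**(E2)** If $X_t=P_\ell$, then given $X_{<t}$ it has a positive, locally Lipschitz density $\pi$ with
$$\tau_\ell(\log\pi)'(u)=\sum_{j\ni\ell}\mathbb E[\Phi_j\mid X_{<t},P_\ell=u]-\theta_\ell.$$

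The *value* of the equilibrium is $V=\sum_\ell C_\ell\mathbb E[P_\ell]$.

**Lemma 1.** *A cascade has at most one equilibrium. Writing $\mathbb E_t$ for expectation given $X_{<t}$, the following hold.*

*(a) If $X_t=m_j$, then $\mathbb E_t[\Phi_j]=a_j$ and*
$$\mathbb E_t[Q_j(\Phi_j-a_j)]=\kappa_j-a_j^{-1}\mathbb E_t[Q_j(\Phi_j-a_j)^2]\le\kappa_j.$$

*(b) If $X_t=P_\ell$, then $\pi\le\theta_\ell/\tau_\ell$. When some count on a route local to $\ell$ is nonzero, $\sum_{j\ni\ell}\mathbb E_t[\Phi_j]=\theta_\ell$.*

*(c) If $X_t=P_\ell$, then*
$$\theta_\ell\mathbb E_t[P_\ell]=\tau_\ell+\sum_{j\ni\ell}\mathbb E_t[P_\ell\Phi_j]\le\tau_\ell+\sum_{j\ni\ell}\kappa_jm_j.$$

*Parts (b) and (c) do not use (E1).*

*Proof.* For (a), apply (E1) conditionally with $f=1$ and with $f(i)=i+1$, and use $Q_j\Phi_j=\kappa_jm_j$.

By (E2), $e^{\theta_\ell u/\tau_\ell}\pi(u)$ is nondecreasing, which gives $\pi\le\theta_\ell/\tau_\ell$. Multiply (E2) by $\pi(u)$ or $u\pi(u)$, and integrate up to points tending to infinity along which $u\pi(u)\to0$. The second integration gives (c). The first gives $\sum_{j\ni\ell}\mathbb E_t[\Phi_j]=\theta_\ell-\tau_\ell\pi(0+)$. A nonzero local count contributes at least $\kappa_j/u$ to (E2), which forces $\pi(0+)=0$.

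Finally, each conditional law in (E1) and (E2) is equivalent to counting or Lebesgue measure, so any two equilibria have the same null sets. The law of $X_{>t}$ given $X_{\le t}$ determines $\mathbb E[\Phi_j\mid X_{\le t}]$, and hence the law of $X_t$ given $X_{<t}$. Backward induction gives uniqueness. ∎

### 4.2. Realizing a cascade.

Let $\sigma$ be a finite mixture with $\sigma_{(r,1)}>0$ for all $r$. For a large integer $A$ and $\epsilon\le A^{-2}$, form $\sigma[A,\epsilon]$ by adding one class $t$ on the route of each coordinate $X_t$. Its rate and nominal load are
$$
\mu_t=\epsilon A^{-5(T+1-t)},\qquad\sigma_t=\frac{\epsilon\alpha_t}{1-\epsilon},\qquad
\alpha_t=\begin{cases}a_j&\text{if }X_t=m_j,\\A&\text{if }X_t\text{ is a price.}\end{cases}
$$
The added load is subtracted from the class $(r,1)$ of the same route.

**Proposition 1 (One Scale).** *Every cascade has an equilibrium. For each $\sigma$ as above, its value $V$ satisfies*
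$$\lim_{A\to\infty}\ \sup_{0<\epsilon\le A^{-2}}\big|w(\sigma[A,\epsilon],\epsilon)-V\big|=0.$$

The limit does not depend on $\sigma$, so the operation can be repeated at ever smaller scales.

**Proposition 2 (Fixed Distributions).** *Given finitely many cascades on a regular network, there is an admissible mixture $\sigma$ such that each of their values is a limit point of $w(\sigma,\epsilon)$ as $\epsilon\to0$.*

The two main cascades below attach exactly one coordinate to each route. Applying Proposition 1 to exponential sizes with a fixed large $A$ therefore also shows that the error terms in (1) are not uniform over $\mathcal D$. They are not uniform even over two-phase hyperexponential distributions with bounded variance.

## 5. Proofs of Theorems 1–3.

### 5.1. Proof of Theorem 1 (Loss of the Factor $L_s$).

We prove the theorem with $1+4\eta$ in place of $1+\eta$. Put $k=L-1$, choose $B\ge1$ with $ke^{-B}\le\eta$, and let $b=B/\eta$. We will choose large integers $C$, $a$ and $K$, in that order.

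The network has a hub link $0$ of capacity $1$ and spoke links $1,\dots,k$ of capacity $C$. The hub has three local routes, with weights $1$, $\eta K$ and $BK$. For each spoke there are routes $\{\ell\}$ and $\{0,\ell\}$ of weight $1$. Each route through the hub has nominal load $1/(k+3)$, and route $\{\ell\}$ has nominal load $C-1/(k+3)$. The network is regular, and its smallest weight is $1$ once $K\ge1/\eta$.

The cascade that consists only of prices on routes of weight $1$ has value $L$, by Lemma 1(c). By Proposition 2, it remains to find a cascade with value below $1+4\eta$. We use the following one, listed from slowest to fastest.

| Coordinate | Route | Weight | Load |
|---|---|---|---|
| count $m_0$ | $\{0\}$ | $1$ | $K-1$ |
| counts $m_1,\dots,m_k$ | $\{0,\ell\}$ | $1$ | $a$ each |
| prices $P_1,\dots,P_k$ | $\{\ell\}$ | $1$ | |
| count $h$ | $\{0\}$ | $\eta K$ | $bK$ |
| price $P_0$ | $\{0\}$ | $BK$ | |

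Here $\theta_0=K+ka+bK$, and $\theta_\ell=\theta:=a+C$ on the spokes. In (i)–(iii) below, $a$ and $C$ are fixed and $K\to\infty$.

**(i) The hub.** On $\{m_0\ge1\}$, Lemma 1(a,b) gives $\mathbb E[\Phi_0\mid m_0]=\theta_0-ka-bK=K$. So $m_0$ is geometric with mean $K-1$, and $m_0/K\Rightarrow\xi$, an exponential variable with mean $1$.

Let $S=m_0+\dots+m_k$. Let $\mathcal F$ be generated by $m_0,\dots,m_k$, and let $\mathcal G$ be generated by these counts and $P_1,\dots,P_k$. For $h\ge1$, Lemma 1(b) and the inequality $1/(P_0+P_\ell)\le1/P_0$ give
$$\frac{\theta_0\,\eta Kh}{S+\eta Kh}\le\mathbb E[\Phi_h\mid\mathcal G,h]\le\frac{\theta_0\,\eta Kh}{m_0+\eta Kh}.$$

Let $\mathrm{NB}(s,\varrho)$ be the negative binomial law whose masses at $i$ and $i-1$ have ratio $\varrho(s+i)/i$. Its mean is $(s+1)\varrho/(1-\varrho)$. With $\varrho=bK/\theta_0$, property (E1) places the law of $h$ given $\mathcal G$ between
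$$\mathrm{NB}\big(m_0/(\eta K),\varrho\big)\quad\text{and}\quad\mathrm{NB}\big(S/(\eta K),\varrho\big)\tag{3}$$
in the likelihood ratio order. Lemma 1(c) now yields
$$\mathbb E[P_0\mid\mathcal G]\le\frac{BK}{\theta_0}+\frac{S+\eta K}{\theta_0(1-\varrho)}\le Y:=2\eta+\frac SK.\tag{4}$$

For a spoke $\ell$, Lemma 1(a,c) gives
$$\mathbb E[m_\ell]\le1+a\mathbb E[P_0+P_\ell],\qquad\theta\,\mathbb E[P_\ell\mid\mathcal F]\le1+m_\ell.$$
Hence $(C/\theta)\mathbb E[m_\ell]\le2+a\mathbb E[Y]$. Since $\mathbb E[Y]\le1+2\eta+K^{-1}\sum_{\ell\ge1}\mathbb E[m_\ell]$, summing over the spokes shows that each $\mathbb E[m_\ell]$ stays bounded. Therefore $Y$ is uniformly integrable as $K\to\infty$, and
$$\limsup_{K\to\infty}\mathbb E[P_0]\le1+2\eta.\tag{5}$$

**(ii) Uniform integrability on the spokes.** By Jensen's inequality and (4),
$$\mathbb E[\Phi_\ell\mid\mathcal F]\ge\frac{m_\ell}{Y+(m_\ell+1)/\theta}.$$
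Since $Y\ge2\eta$, there is a constant $M'$, independent of $K$, such that the right side is at least $a+C/2$ when $m_\ell\ge M'Y$. Apply (E1) with $f(i)=(i+1-M)^+$ for an integer $M$. This gives
$$\tfrac C2\,\mathbb E[(m_\ell-M)^+]\le a\,\mathbb P(m_\ell\ge M)+\theta\,\mathbb E[(M'Y-M)^+].$$
So $m_\ell$ is uniformly integrable. By (E2) and $\Phi_\ell\le m_\ell/P_\ell$, the law of $P_\ell$ given $\mathcal F$ is stochastically smaller than $\mathrm{Gamma}(m_\ell+1,\theta)$. Thus $P_\ell$ is uniformly integrable too.

**(iii) The hub becomes an external environment.** Given $\mathcal G$ and $h$, the density of $P_0$ is proportional to
$$y^{(m_0+\eta Kh)/(BK)}\,e^{-\theta_0y/(BK)}\prod_{\ell=1}^k(y+P_\ell)^{m_\ell/(BK)}.$$
Suppose that $m_0/K\to\xi>0$ while the other coordinates in $\mathcal G$ stay bounded. By (3) and dominated convergence, the law of $P_0$ given $\mathcal G$ converges to the mixture $\nu_\xi$ of
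$$\mathrm{Gamma}\Big(1+\frac{\xi+\eta h}{B},\frac{1+b}{B}\Big)\quad\text{over}\quad h\sim\mathrm{NB}\Big(\frac\xi\eta,\frac b{1+b}\Big).$$
This law does not depend on $a$ or $C$, and $\int y^{-1}d\nu_\xi\le(1+b)/\xi$. If $\xi\le B$, the component with $h=0$ has shape at most $2$, so
$$\int y^{-2}\,d\nu_\xi=\infty.\tag{6}$$

The next lemma, proved in Appendix A, describes a spoke in such an environment.

**Lemma 2 (A Link in a Fast Environment).** *Let $\nu$ be a law on $(0,\infty)$ with $\int y^{-1}d\nu<\infty$, and let $\theta=a+C$. Define $H$, probability densities $\pi_i$ on $(0,\infty)$, and rates $d_i$ by*
$$\frac1{H(u)}=\int\frac{\nu(dy)}{y+u},\qquad(\log\pi_i)'=\frac iH-\theta,\qquad d_i=\int\frac iH\,\pi_i.$$
*Let $(m,P)$ have finite means. Suppose that $P$ has density $\pi_i$ given $m=i$, and that*
$$d_{i+1}\,\mathbb P(m=i+1)\le a\,\mathbb P(m=i)\quad\text{for all }i\ge0.\tag{7}$$
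*Then $C\,\mathbb E[P]\le1$. If also $\int y^{-2}d\nu=\infty$, then every family of such pairs indexed by $(a,C)$ satisfies $\lim_{C\to\infty}\limsup_{a\to\infty}C\,\mathbb E[P]=0$.*

Fix a spoke $\ell$. Take a subsequence that attains $\limsup_K\mathbb E[P_\ell]$ and along which $(m_0/K,m_\ell,P_\ell,P_0)\Rightarrow(\xi,m,P,y)$. By Lemma 1(b), $P>0$ almost surely. All spoke coordinates are tight, so the convergence above shows that $y$ has law $\nu_\xi$ given $(\xi,m,P)$.

For continuous compactly supported $f$ and $g\in C_c^\infty(0,\infty)$, property (E2) gives
$$\mathbb E\Big[f(m_0/K,m_\ell)\big(g'(P_\ell)+g(P_\ell)(\Phi_\ell-\theta)\big)\Big]=0.$$
The integrand is bounded and continuous, so the identity passes to the limit. It identifies the density of $P$ given $\xi$ and $m=i$ as $\pi_i$, with $\nu=\nu_\xi$.

Next, apply (E1) to $f(m_0/K)\mathbf 1\{m_\ell=i\}$, with $f\ge0$ bounded and continuous. Fatou's lemma gives (7) conditionally on $\xi$. Thus Lemma 2 applies for almost every $\xi$. By (ii), $\limsup_K\mathbb E[P_\ell]=\mathbb E[P]$.

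**(iv) Conclusion.** We have $C\,\mathbb E[P\mid\xi]\le1$. By (6), its iterated limit in $a$ and $C$ is zero when $\xi\le B$. The reverse Fatou lemma, applied twice, gives
$$\limsup_{C\to\infty}\limsup_{a\to\infty}\limsup_{K\to\infty}C\,\mathbb E[P_\ell]\le\mathbb P(\xi>B)=e^{-B}.$$
Together with (5), this bounds the same iterated limit of $V$ by $1+2\eta+ke^{-B}\le1+3\eta$. So $V<1+4\eta$ for suitable finite $C$, $a$ and $K$. ∎

### 5.2. Proof of Theorem 2 (A Distribution-Free Lower Bound).

Choose units in which the link in question has capacity $1$. By (2), $q_r\le W$ for all $r$. So every flow is served at rate at least $\kappa_{\min}/W$, where $\kappa_{\min}=\min_r\kappa_r$.

Consider the flows through this link. Let $\lambda$ be their total arrival rate and $F$ a generic file size, so that $\lambda\mathbb E[F]=1-\epsilon$. Let $R_i$ and $x_i$ be their residual sizes and service rates.

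Let $G\ge0$ be a finite function of the state that jumps by an independent copy of $J$ at each such arrival, and otherwise decreases at rate $\Gamma\in[0,1]$. Stationarity of the bounded process $e^{-sG}$ gives
$$s\,\mathbb E[\Gamma e^{-sG}]=\lambda\,\mathbb E[1-e^{-sJ}]\,\mathbb E[e^{-sG}],\qquad s>0.\tag{8}$$
Dividing by $s$ and letting $s\downarrow0$ gives $\mathbb E[\Gamma]=\lambda\mathbb E[J]$.

Put $g_s(x)=\int_0^x(1-e^{-su})\,du$. As $s$ increases, $\lambda\mathbb E[g_s(F)]$ increases continuously from $0$ to $1-\epsilon$. Since $\epsilon<1/2$, we can fix $s$ with $\lambda\mathbb E[g_s(F)]=\epsilon$.

First take $G=Z:=\sum_iR_i$. Then $\mathbb E[1-\Gamma]=\epsilon$, and (8) becomes $\mathbb E[(1-\Gamma)e^{-sZ}]=2\epsilon\,\mathbb E[e^{-sZ}]$. Hence $\mathbb E[e^{-sZ}]\le1/2$.

Next take $G=\sum_ig_s(R_i)$. Since $1-e^{-sx}$ is subadditive,
$$\epsilon=\mathbb E\Big[\sum_ix_i(1-e^{-sR_i})\Big]\ge\kappa_{\min}\,\mathbb E\Big[\frac{1-e^{-sZ}}W\Big],$$
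where $0/0=0$. By the Cauchy–Schwarz inequality,
$$\frac14\le\big(\mathbb E[1-e^{-sZ}]\big)^2\le\mathbb E[W]\;\mathbb E\Big[\frac{1-e^{-sZ}}W\Big]\le\frac{\epsilon\,\mathbb E[W]}{\kappa_{\min}}.\qquad∎$$

### 5.3. Proof of Theorem 3 (One Unequal Weight Suffices).

Let $C_1=1$. Since $\int_0^\infty\xi(1+\xi)^{-2}d\xi=\infty$, we can choose $C_0\in(0,1)$ such that
$$\int_0^\infty\frac{\xi\,e^{-C_0\xi}}{(1+\xi)^2}\,d\xi>\frac{1+\kappa}{|1-\kappa|}.\tag{9}$$
Give nominal load $C_0/3$ to each route through link $0$, and $1-C_0/3$ to route $\{1\}$.

We use the cascade $(m_0,m_1,P_1,P_0)$. The count $m_0$ has load $K-C_0$ and is attached to the route $\{0\}$ of weight $1$. The count $m_1$ has load $a$ and is attached to $\{0,1\}$. The price $P_1$ is attached to $\{1\}$, and $P_0$ to the route of weight $\kappa$. Thus $\theta_0=K+a$ and $\theta_1=1+a$. By Proposition 2, it suffices to show that $(V-2)/(1-\kappa)>0$ for suitable $a$ and $K$.

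**(i) Link 0.** As in Section 5.1, $\mathbb E[\Phi_0\mid m_0]=K$ on $\{m_0\ge1\}$. So $m_0$ is geometric with ratio $1-C_0/K$ and mean $K/C_0-1$. Jensen's inequality gives $K\mathbb E[P_0]\ge\mathbb E[m_0]$. By Lemma 1(c),
$$K\mathbb E[P_0]=\kappa+\mathbb E[m_0]+\mathbb E[P_0(\Phi_1-a)],\qquad\mathbb E[P_1]-1=\mathbb E[P_1(\Phi_1-a)].$$
Lemma 1(a) then gives $\mathbb E[P_0(\Phi_1-a)]\le2-\mathbb E[P_1]\le2$. Hence
$$\big|C_0\mathbb E[P_0]-1\big|\le(1+\kappa)C_0/K.\tag{10}$$

**(ii) A formula for link 1.** Condition on $m_0$, and put $\alpha=m_0/\kappa$ and $\beta=\theta_0/\kappa$. For $u>0$ and real $s$, let
$$Z_s(u)=\int_0^\infty y^\alpha(y+u)^se^{-\beta y}\,dy.$$
Given $m_1=i$ and $P_1=u$, the density of $P_0$ is proportional to the integrand with $s=i/\kappa$. So the conditional mean of $\Phi_1$ is $iZ_{s-1}/Z_s=\kappa\,\partial_u\log Z_s$. By (E2), the density of $P_1$ given $m_1=i$ is $\pi_i\propto Z_{i/\kappa}^\kappa e^{-\theta_1u}$.

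Let $\tilde\pi_i$ be the density of $P_1$ given $m_1=i+1$, biased by $\Phi_1$. Then $\tilde\pi_i\propto\pi_ie^{\psi}$, where
$$\psi=\log Z_{s-1}+(\kappa-1)\log Z_s-\kappa\log Z_{s-1/\kappa},\qquad s=\frac{i+1}\kappa.$$
Applying (E1) to $m_1$ in the identity $\mathbb E[P_1]-1=\mathbb E[P_1(\Phi_1-a)]$, we obtain
$$\mathbb E[P_1]-1=a\,\mathbb E[\Delta(m_0,m_1)],$$
where
$$\Delta(m_0,i)=\int u(\tilde\pi_i-\pi_i)\,du=\frac12\iint(u-v)\big(e^{\psi(u)-\psi(v)}-1\big)\pi_i(u)\tilde\pi_i(v)\,du\,dv.\tag{11}$$

The following lemma, proved in Appendix B, determines the sign of the integrand.

**Lemma 3.** *For $\alpha\ge0$ and $\beta,u>0$, the function $s\mapsto\partial_u\log Z_s(u)$ is concave on $\mathbb R$.*

If $\kappa<1$, then $s-1=(1-\kappa)s+\kappa(s-1/\kappa)$, so $\psi'\ge0$. If $\kappa>1$, then $s-1/\kappa=\kappa^{-1}(s-1)+(1-\kappa^{-1})s$, so $\psi'\le0$. In both cases the last integrand in (11), divided by $1-\kappa$, is nonnegative. We may therefore use Fatou's lemma.

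**(iii) The limit $K\to\infty$.** Fix $a$, $i$ and $\xi>0$, and take $m_0=\lfloor K\xi\rfloor$. Then $Z_s(u)/Z_0=\mathbb E[(Y+u)^s]$, where $Y\sim\mathrm{Gamma}(\alpha+1,\beta)$. We have $\mathbb E[Y]\to\xi$ and $K\operatorname{Var}Y\to\kappa\xi$. For fixed $s$ and $u$, Taylor's formula gives
$$\log\mathbb E[(Y+u)^s]=s\log(\mathbb E[Y]+u)+\frac{s(s-1)\kappa\xi}{2K(\xi+u)^2}+o(1/K).$$
In $\psi$, the terms that are constant or linear in the exponent cancel. The squares of the exponents combine to $1-1/\kappa$. Therefore
$$K\psi(u)\to(1-\kappa)\varphi_\xi(u),\qquad\varphi_\xi(u)=-\frac{\xi}{2(\xi+u)^2}.$$

Every fixed moment of $Y$ and of $1/Y$ stays bounded. So $\mathbb E[(Y+u)^s]$ is within constant factors of $(1+u)^s$, uniformly in $u$ and in large $K$. By dominated convergence, $\pi_i$ and $\tilde\pi_i$ both converge to $(\xi+u)^ie^{-\theta_1u}/I_i$, where $I_i$ is the normalizing constant. Likewise, the death rate of $m_1$ at $i+1$ converges to $(i+1)I_i/I_{i+1}$.

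The conditional laws of $m_1$ are tight. Indeed, by Lemma 1(a,c), $\bar m=\mathbb E[m_1\mid m_0]$ satisfies
$$\bar m\le1+\frac a{\theta_0}(\kappa+m_0+\bar m)+\frac a{\theta_1}(1+\bar m),$$
and $a/\theta_0+a/\theta_1\to a/(1+a)<1$. So these laws converge to the law proportional to $a^iI_i/i!$. In the limiting pair $(m,P)$, the variable $P$ is thus exponential with mean $1$, and $m$ given $P$ is Poisson with mean $a(\xi+P)$.

Let $P'$ be a conditionally independent copy of $P$ given $m$, and put
$$J_a(\xi)=\frac a2\,\mathbb E\big[(P-P')(\varphi_\xi(P)-\varphi_\xi(P'))\big].$$
Since $K\,\mathbb P(m_0=\lfloor K\xi\rfloor)\to C_0e^{-C_0\xi}$, Fatou's lemma in (11) gives
$$\liminf_{K\to\infty}\frac{K(\mathbb E[P_1]-1)}{1-\kappa}\ge C_0\int_0^\infty e^{-C_0\xi}J_a(\xi)\,d\xi.\tag{12}$$

**(iv) The limit $a\to\infty$.** Given $m$, the variable $\xi+P$ has the law $\mathrm{Gamma}(m+1,a+1)$ conditioned to exceed $\xi$. Also $m/a\Rightarrow\xi+\zeta$. The central limit theorem gives
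$$\big(P,P',\sqrt a\,(P-P')\big)\Rightarrow\big(\zeta,\zeta,\sqrt{2(\xi+\zeta)}\,G\big),$$
with $G$ an independent standard normal variable. By Fatou's lemma and Jensen's inequality,
$$\liminf_{a\to\infty}J_a(\xi)\ge\mathbb E[(\xi+\zeta)\varphi_\xi'(\zeta)]=\mathbb E\Big[\frac{\xi}{(\xi+\zeta)^2}\Big]\ge\frac\xi{(1+\xi)^2}.$$
By (9) and Fatou's lemma once more, we can fix $a$ so that the right side of (12) exceeds $C_0(1+\kappa)/|1-\kappa|$. Since $V=C_0\mathbb E[P_0]+\mathbb E[P_1]$, comparison with (10) gives $(V-2)/(1-\kappa)>0$ for large $K$. ∎

## 6. From cascades to file size distributions.

### 6.1. Drift identities and continuity.

For a class with positive load, put
$$\gamma_c=\mathbb E[q_c(\Lambda_c-\rho_c)],\qquad D_c=\rho_c^{-1}\,\mathbb E[q_c(\Lambda_c-\rho_c)^2].$$
The identities in the next lemma express the drift of the quadratic Lyapunov function of [2, 15], one class at a time.

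**Lemma 4.** *In a regular network, every stationary mixture with $\mathbb E[W]<\infty$ satisfies*
$$\mathbb E[n_c(\Lambda_c-\rho_c)]=\rho_c,\qquad\gamma_c=\kappa_c-D_c,\qquad\epsilon\,\mathbb E[W]=\sum_c\gamma_c.\tag{13}$$
*For a constant $c_0$ that depends only on the network,*
$$\max\{\gamma_c,\ \mathbb P(n_c\ge1)\}\le c_0\sqrt{\rho_c\,\mathbb E[W]}.\tag{14}$$

*Proof.* Balancing the transitions between $n_c=i$ and $n_c=i+1$ gives
$$\mathbb E[\Lambda_c;\,n_c=i+1]=\rho_c\,\mathbb P(n_c=i).\tag{15}$$
Summation gives $\mathbb E[\Lambda_c]=\rho_c$ and the first identity in (13). The second follows from $q_c\Lambda_c=\kappa_cn_c$. The third holds because $\sum_cq_c\Lambda_c=W$ and $\sum_cq_c\rho_c=(1-\epsilon)W$.

Let $v=\mathbb P(n_c\ge1)$. We have $\mathbb E[1/q_c;\,n_c\ge1]\le\rho_c/\kappa_c$ and $\mathbb E[\Lambda_c-\rho_c;\,n_c\ge1]=\rho_c(1-v)$. Two applications of the Cauchy–Schwarz inequality give
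$$v^2\le\rho_c\mathbb E[q_c]/\kappa_c,\qquad D_c\ge\kappa_c(1-v)^2.$$
So $\gamma_c\le2\kappa_cv$, and (14) follows from $q_c\le W/\min_\ell C_\ell$. ∎

Define $\operatorname{dist}(\sigma,\sigma')=\sum_c|\sqrt{\sigma_c}-\sqrt{\sigma'_c}|$.

**Lemma 5.** *Let $\sigma^i$ be finite mixtures and $\sigma$ a mixture, on a regular network, with $\operatorname{dist}(\sigma^i,\sigma)\to0$. For each fixed $\epsilon$, the chain of $\sigma$ is positive recurrent, and $w(\sigma^i,\epsilon)\to w(\sigma,\epsilon)<\infty$.*

*Proof.* The sequences $\sqrt{\sigma^i}$ converge in $\ell^1$. By (13) and (14), the means $\mathbb E_i[W]$ are bounded. By (14) again, the probability that some class outside a set $\mathcal C$ is present is $O(\sum_{c\notin\mathcal C}\sqrt{\sigma_c^i})$. So the stationary laws are tight on the countable space of finitely supported count vectors. Their limit points involve only classes of $\sigma$.

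The transition rates are uniformly bounded and converge, so each limit point is stationary for $\sigma$. By irreducibility, that chain is positive recurrent and the whole sequence converges. Fatou's lemma gives $w(\sigma,\epsilon)\le\liminf_iw(\sigma^i,\epsilon)<\infty$.

Conversely, let $\mathcal C$ be a finite set of classes of $\sigma$. Apply Fatou's lemma to $D_c$ for $c\in\mathcal C$, and (14) to the other classes. This gives
$$\limsup_iw(\sigma^i,\epsilon)\le\sum_{c\in\mathcal C}\gamma_c(\sigma)+O\Big(\sum_{c\notin\mathcal C}\sqrt{\sigma_c}\Big).$$
As $\mathcal C$ increases, the right side tends to $w(\sigma,\epsilon)$. ∎

### 6.2. Proof of Proposition 1 (One Scale).

Take any sequence with $A\to\infty$ and $\epsilon\le A^{-2}$. By uniqueness in Lemma 1, it suffices to find a subsequence along which $w=w(\sigma[A,\epsilon],\epsilon)$ tends to the value of an equilibrium. Call the classes of $\sigma$ *old* and the added ones *new*. Constants in $O(\cdot)$ may depend on $\sigma$, the cascade and the test functions, but not on $A$ or $\epsilon$.

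**Step 1. The new classes track the prices.** Put $\hat p_\ell=\epsilon p_\ell$, $\hat q_t=\epsilon q_t$ and $\phi_t=\Lambda_t/\epsilon$. By (13), $w+\sum_cD_c=\sum_c\kappa_c$. Hence
$$\mathbb E[\hat p_\ell]=O(1),\qquad\mathbb E[\hat q_t(\phi_t-\alpha_t)^2]=O(\alpha_t),\qquad\mathbb E[n_t]=O(\alpha_t),$$
where the last bound uses $\gamma_t\le\kappa_t$. In particular, the class of a count $j$ has $\mathbb E[\hat q_j\phi_j^2]=O(1)$.

Let $t(\ell)$ be the position of $P_\ell$, and set $z_\ell=\tau_\ell n_{t(\ell)}/A$. Then $z_\ell U_\ell=0$ and $z_\ell-\hat p_\ell=\hat p_\ell(\phi_{t(\ell)}-A)/A$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[|z_\ell-\hat p_\ell|\Big(1+\sum_{j\ni\ell}\phi_j\Big)\Big]=O(A^{-1/2}).\tag{16}$$
Let $\hat X$ have coordinate $z_\ell$ in position $t(\ell)$, and $n_t$ in each count position $t$.

**Step 2. The old classes average out.** On each link,
$$\frac1\epsilon\sum_{\text{old }c\ni\ell}(\rho_c-\Lambda_c)=\phi_{t(\ell)}-A+\sum_{j\ni\ell}\phi_j+\frac{U_\ell}\epsilon-\theta_\ell.\tag{17}$$
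Let $Z=\sum_\ell\sum_{\text{old }c\ni\ell}n_c/\mu_c$, so that $\mathbb E[Z]=O(1/\epsilon)$. By (17), the drift of $Z$ is at least $\sum_t\Lambda_t-O(\epsilon A)$. The drift of $Z^2$ is at least $2Z$ times that of $Z$, and it has mean zero. Hence $\mathbb E[n_c(\Lambda_t+\rho_t)]=O(A)$ for every old class $c$ and new class $t$.

Let $f$ be a function of the new class counts with uniformly bounded increments. Setting the mean drift of $n_cf$ to zero gives
$$\mu_c\,\big|\mathbb E[f\,(\rho_c-\Lambda_c)]\big|=O\Big(\sum_t\mu_t\,\mathbb E[n_c(\Lambda_t+\rho_t)]\Big)=O(\epsilon A^{-4}).$$
Together with (17), this yields
$$\mathbb E[f\,(\phi_{t(\ell)}-A)]=\mathbb E\Big[f\Big(\theta_\ell-\sum_{j\ni\ell}\phi_j-\frac{U_\ell}\epsilon\Big)\Big]+o(1).\tag{18}$$

**Step 3. The slower classes are frozen.** Uniformly over $|f|\le1$, we claim that
$$\mathbb E[\phi_tf(n_{<t},n_t-1)]=\alpha_t\,\mathbb E[f(n_{<t},n_t)]+O(1/A).\tag{19}$$
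Set the mean drift of $\sum_{0\le i<\min(n_t,A^3)}f(n_{<t},i)$ to zero, and divide by $\epsilon\mu_t$. A slower class $t'$ contributes $O(A^3\alpha_{t'}\mu_{t'}/\mu_t)=O(1/A)$. This proves (19) with $f$ cut off at $i\ge A^3$. By (15), removing the cutoff changes each side by at most $\alpha_t\mathbb P(n_t\ge A^3)=O(1/A)$. The claim follows.

Now let $f$ be a bounded function of $\hat X_{<t(\ell)}$, and let $g$, $g'$ and $g''$ be bounded on $[0,\infty)$. Apply (19) to $f\,g(\tau_\ell(i+1)/A)$, expand $g$, and use (18). We obtain
$$\tau_\ell\,\mathbb E[fg'(z_\ell)]=\mathbb E\Big[fg(z_\ell)\Big(\theta_\ell-\sum_{j\ni\ell}\phi_j-\frac{U_\ell}\epsilon\Big)\Big]+o(1).\tag{20}$$

**Step 4. The limit is an equilibrium.** By Step 1, along a subsequence $(\hat X,\hat p)\Rightarrow(X,P)$, where $X$ has finite means and $P$ is its vector of prices. Taking $f=1$ and $g(u)=\delta(1-e^{-u/\delta})$ in (20) gives $\tau_\ell\mathbb E[e^{-P_\ell/\delta}]\le\theta_\ell\delta$. So $P_\ell>0$ almost surely, and $\phi_j\Rightarrow\Phi_j$ jointly with $\hat X$.

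For $j\ni\ell$ and $\delta>0$, the variables $\phi_j\mathbf 1\{z_\ell\ge\delta\}$ are uniformly integrable. Indeed, their restrictions to $\{\hat p_\ell<\delta/2\}$ tend to zero in mean by (16). Their restrictions to $\{\hat p_\ell\ge\delta/2\}$ are bounded in $L^2$.

So for bounded continuous $f$ and $g\in C_c^\infty(0,\infty)$, we may pass to the limit in (20), where $g(z_\ell)U_\ell=0$. The conditional law $\pi$ of $P_\ell$ then solves, in the sense of distributions,
$$\tau_\ell\pi'=\Big(\sum_{j\ni\ell}\mathbb E[\Phi_j\mid X_{<t(\ell)},P_\ell=u]-\theta_\ell\Big)\pi.$$
The coefficient is locally bounded, because $\Phi_j\le\kappa_jm_j/P_\ell$ and $m_j$ precedes $P_\ell$. Hence $\pi$ has a positive, locally Lipschitz density, and (E2) holds.

Property (E1) follows from (19) once each $\phi_j$ is shown to be uniformly integrable. There are two cases.

- Suppose the route of $j$ contains links $\ell,\ell'$ with $t(\ell)<t(\ell')$. Apply (20) on $\ell'$ with $g=1$ and $f=\mathbf 1\{z_\ell<\delta\}$. Then $\limsup\mathbb E[\phi_j;\,z_\ell<\delta]\le\theta_{\ell'}\mathbb P(P_\ell\le\delta)$, which vanishes as $\delta\to0$.
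- Suppose the route is local to $\ell$. Apply (20) with $g=1$ and $f=\mathbf 1\{n_j\ge1\}$. By Lemma 1(b),
$$\limsup\sum_{i\ni\ell}\mathbb E[f\phi_i]\le\theta_\ell\,\mathbb P(m_j\ge1)=\sum_{i\ni\ell}\mathbb E[\Phi_i;\,m_j\ge1].$$
Fatou's lemma then forces each term to converge. In particular $\mathbb E[\phi_j]\to\mathbb E[\Phi_j]$, which gives uniform integrability.

**Step 5. The means converge.** By (13), $\mathbb E[z_\ell(\phi_{t(\ell)}-A)]=\tau_\ell$. Take $f=z_\ell$ in (18), replace $z_\ell$ by $\hat p_\ell$ on the right side using (16), and sum over $\ell$. This gives
$$w=\sum_\ell\tau_\ell+\sum_j\Big(\kappa_j-a_j^{-1}\mathbb E[\hat q_j(\phi_j-a_j)^2]\Big)+o(1).$$
By Lemma 1(a,c), $V$ equals the same expression with $Q_j,\Phi_j$ in place of $\hat q_j,\phi_j$ and with no error term. Fatou's lemma therefore gives $\limsup w\le V$. Applied to $w=\sum_\ell C_\ell\mathbb E[\hat p_\ell]$, it gives $\liminf w\ge V$. ∎

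### 6.3. Proof of Proposition 2 (Fixed Distributions).

List the cascades cyclically, and let $V_i$ be the value of the $i$th one. Let $\sigma^0$ put all the load on the classes $(r,1)$.

Given $\sigma^{i-1}$, apply Proposition 1 to the $i$th cascade and fix $A$ so that the error is at most $1/i$ for all $\epsilon\le A^{-2}$. Set $\sigma^i=\sigma^{i-1}[A,\epsilon_i]$, where $\epsilon_i\le\min(A^{-2},1/i)$ is small enough that:

1. $\operatorname{dist}(\sigma^i,\sigma^{i-1})\le2^{-i-1}\min_r(\rho_r^{(0)})^{1/2}$;
2. $|w(\sigma^i,\epsilon_{i'})-w(\sigma^{i-1},\epsilon_{i'})|\le2^{-i}$ for all $i'<i$;
3. the new classes satisfy $\sum_t\sigma_t\mu_t\,\mathbb E[g(\zeta/\mu_t)]\le2^{-i}$, where $g(x)=x^2/\log(e+x)$.

Condition 1 can be met because the new loads vanish with $\epsilon_i$. It also keeps the loads of the classes $(r,1)$ positive. Condition 2 can be met by Lemma 5. For condition 3, the ratios $\sigma_t/\mu_t$ stay bounded while $\mu_t\to0$, so the sum tends to zero by dominated convergence.

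The mixtures $\sigma^i$ converge in $\operatorname{dist}$ to a mixture $\sigma$. By Lemma 5 and condition 3, $\sigma$ is admissible. By Lemma 5 and condition 2,
$$|w(\sigma,\epsilon_i)-V_i|\le1/i+2^{-i}.\qquad∎$$

Each new class adds $2\sigma_t/\mu_t\ge2\alpha_t$ to $\lambda_r^{(0)}\mathbb E[F^2]$ on its route. So the file sizes constructed for Theorems 1 and 3 have infinite variance.

## 7. Conclusions and future work.

The bounds (1) hold on a dense class of distributions, but they do not pass to its closure, even with finite moments of every order below two. When all links are critically loaded, the best distribution-free lower bound in terms of $\min_r\kappa_r$ is of order $\min_r\kappa_r/\epsilon$, whatever the number of links.

Our examples say nothing about equal weights or about fixed distributions with finite variance. They also leave three questions open:

- What is the exact value of $c_L\in[1/4,1]$?
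- Can the upper bound in (1) fail by an unbounded factor?
- Can fixed distributions violate either bound for all sufficiently small $\epsilon$, rather than along a sequence?

## Appendix A. Proof of Lemma 2.

The function $H$ is continuous on $[0,\infty)$, with $H(0)>0$ and $H(u)\ge u$. By the Cauchy–Schwarz inequality,
$$H'(u)=H(u)^2\int(y+u)^{-2}\,\nu(dy)\ge1.$$
Integrating the equation for $\pi_i$, as in Lemma 1, gives
$$d_i=\theta-\pi_i(0),\qquad\theta\,\mathbb E[P]=1+\mathbb E[mP/H(P)].$$

Let $\tilde\pi_i\propto\pi_{i+1}/H$. The logarithmic derivative of $\tilde\pi_i/\pi_i$ is $(1-H')/H\le0$. So the mean of $\tilde\pi_i$ is at most that of $\pi_i$. By (7),
$$\mathbb E[mP/H(P)]=\sum_id_{i+1}\,\mathbb P(m=i+1)\int u\,\tilde\pi_i(u)\,du\le a\,\mathbb E[P].$$
Hence $C\,\mathbb E[P]\le1$.

For the second assertion, fix $C$ and $\delta>0$, and let $M=\lceil\theta H(2\delta)\rceil$. For $i\ge M$, the slope of $\log\pi_i$ is at least $\theta(H(2\delta)/H(\delta)-1)$ on $[0,\delta]$, and it is nonnegative on $[\delta,2\delta]$. So $\sup_{i\ge M}\pi_i(0)\to0$ as $a\to\infty$. For large $a$, we thus have $d_i\ge a+C/2$ for all $i\ge M$. By (7), $m$ is then stochastically smaller than $M+G$, where $G$ is geometric with mean $2a/C$.

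Given $m=i$, put $x=\max(i,M)/\theta$. For $u\ge H^{-1}(x)+\delta$ we have $H(u)\ge x+\delta$, so the slope of $\log\pi_i$ is at most $-\theta\delta/(x+\delta)$. Therefore
$$\mathbb E[P\mid m=i]\le H^{-1}(x)+\delta+\frac{x+\delta}{\theta\delta}.$$
The right side increases with $x$, and $H^{-1}$ is $1$-Lipschitz. As $a\to\infty$, the variables $(M+G)/\theta$ converge in distribution to $H(2\delta)+2\zeta/C$, and their means converge too. Letting $a\to\infty$ and then $\delta\to0$ gives
$$\limsup_{a\to\infty}C\,\mathbb E[P]\le\mathbb E\big[C\,H^{-1}(H(0)+2\zeta/C)\big].$$
The integrand is at most $2\zeta$. If $\int y^{-2}d\nu=\infty$, then $H'(0+)=\infty$, so the integrand tends to zero as $C\to\infty$. Dominated convergence completes the proof. ∎

## Appendix B. Proof of Lemma 3.

For $\alpha=0$ and $s\ge0$, the lemma is the convexity of the continued Erlang loss function, due to Jagers and van Doorn [8]. We give a direct proof for $\alpha>0$. The case $\alpha=0$ follows by continuity.

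Let $\mathbb E_s$ denote expectation under the density proportional to $y^\alpha(y+u)^se^{-\beta y}$. Put $v=\log(y+u)$ and $\omega=(v-\mathbb E_s[v])^2-\operatorname{Var}_sv$. Integration by parts gives $\partial_u\log Z_s=\beta-\alpha\,\mathbb E_s[1/y]$. Differentiating twice in $s$,
$$\partial_s^2\,\partial_u\log Z_s=-\alpha\,\mathbb E_s[\omega/y].$$
So we must show that $\mathbb E_s[\omega/y]\ge0$.

The derivative in $y$ of $\omega\,y^\alpha(y+u)^{s+1}e^{-\beta y}$ integrates to zero. Both $\omega$ and $(y+u)\,\partial_y\omega=2(v-\mathbb E_s[v])$ have mean zero. It follows that
$$\alpha u\,\mathbb E_s[\omega/y]=\beta\,\mathbb E_s[\omega y].$$

On $(0,\infty)$, the function $\omega$ is negative exactly on an interval $(y_1,y_2)$ with $0\le y_1<y_2<\infty$. Hence $\omega\,(y-y_1)(y-y_2)/y\ge0$. Taking expectations,
$$0\le\mathbb E_s[\omega y]+y_1y_2\,\mathbb E_s[\omega/y]=\Big(\frac{\alpha u}\beta+y_1y_2\Big)\mathbb E_s[\omega/y].$$
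The factor in parentheses is positive, so $\mathbb E_s[\omega/y]\ge0$. ∎
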